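# A Square-Root Law for the Value of Flexibility in Robust Location-Transportation Problems

Claude

*Autonomous unpublished manuscript*

We determine how much worst-case profit can be lost when the multi-period robust location-transportation problem is replaced by a tractable conservative approximation. Suppose that demand lies in a budgeted uncertainty set and that no demand can fall by more than a fraction $\varepsilon<1$ of its nominal value. For any installed capacities, a lifted affine rule in which each delivery depends only on its own customer's order secures the fraction
$$\rho(\varepsilon)=\frac{2\sqrt{1-\varepsilon}}{1+\sqrt{1-\varepsilon}}$$
of the fully flexible operating profit, that is, profit before construction costs. This holds for every network, horizon and budget. We then prove that this fraction is optimal. Any linear conservative approximation that improves it by a constant needs size $\exp(N^{\Omega(1)})$ on some instances with $N$ customers, whatever decision rules or reformulations it uses. This lower bound requires no complexity assumption. Under the Small Set Expansion Hypothesis, such an improvement is also NP-hard. When there are no fixed charges, we obtain a second sharp ratio for the net profit actually achieved by the recommended capacities.

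*Key words:* transportation, facility location, robust optimization, flexibility, conservative approximation, extended formulations

## 1. Introduction

A company commits to its facilities long before it receives orders, but it can plan shipments once the orders are known. Robust models that account fully for this flexibility are intractable, so shipments are usually restricted to a family of decision rules. Larger families cost more to optimize, and the modeler would like to know what they buy.

We study this question in the model of Ardestani-Jaafari and Delage (2018), with $L$ sites, $N$ customers and $T$ periods. Let $p_{ij}$ be the unit price less the cost of producing at site $i$ and shipping to customer $j$. With capacities $Z$ and demands $D^t$, period $t$ earns
$$h(Z,D^t)=\max_{Y\ge0}\Big\{\sum_{i,j}p_{ij}Y_{ij}\ :\ \sum_iY_{ij}\le D_j^t\ \ \forall j,\quad \sum_jY_{ij}\le Z_i\ \ \forall i\Big\}.$$

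Demand lies in the budgeted set of Bertsimas and Sim (2004). Since $h$ is nondecreasing in demand, only shortfalls matter. We therefore write
$$D_j^t(\delta)=\bar D_j^t-\hat D_j^t\delta_j^t,\qquad \delta\in\Delta=\Big\{\delta\in[0,1]^{N\times T}:\sum_{j,t}\delta_j^t\le\Gamma\Big\}.$$
Throughout, $0\le\hat D_j^t\le\varepsilon\bar D_j^t$ for some $\varepsilon\in(0,1)$. The worst-case *operating profit* under full flexibility is
$$R(Z)=\min_{\delta\in\Delta}\sum_t h(Z,D^t(\delta)),$$
and the multi-period robust location-transportation problem is
$$\text{(MRLTP)}\qquad f^*=\max_{I,Z}\big\{R(Z)-C^\top Z-K^\top I\ :\ 0\le Z\le MI,\ I\in\{0,1\}^L\big\}.$$
Here $C\ge0$ contains the capacity costs, $K\ge0$ the fixed charges, and $M\ge\max_t\sum_j\bar D_j^t$. A conservative approximation $\mathcal M$ replaces $R$ by a lower bound $R_{\mathcal M}$, and we denote its optimal value by $f^*_{\mathcal M}$.

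Ardestani-Jaafari and Delage compare six approximations. They range from *customer-driven* rules, which use one customer's order, to *market-driven* and *history-driven* rules, which use all current or past orders. Their experiments leave open how large the loss can be, and whether further flexibility could remove it. This article makes three contributions.

1. We show that the customer-driven model RFVB2 always certifies $\rho(\varepsilon)R(Z)$. The loss is about $\varepsilon/4$ for small $\varepsilon$, against $\varepsilon$ for static shipments. Suppose further that $K=0$ and that capacity at each viable site costs at most a fraction $\tau$ of each of its positive margins. Then the same model secures the fraction
$$\psi(\varepsilon,\tau)=\frac{1-\varepsilon}{1-\varepsilon+\varepsilon\tau}$$
of the optimal net profit $f^*$.

2. We prove that improving either ratio by a constant requires linear formulations of size $\exp(N^{\Omega(1)})$. The formulation may be tailored to all the data except the construction costs, which enter through the objective. In particular, market-driven, penalized and history-driven adjustments do not improve the worst-case guarantee of RFVB2.

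3. We show that $\rho(\varepsilon)$ is also the threshold for approximating $R(Z)$ in polynomial time, unless P = NP. For the budgeted set this uses the Small Set Expansion Hypothesis. For general polyhedral sets no further hypothesis is needed.

Section 2 discusses earlier work and Section 3 introduces the rule that attains the guarantees. Section 4 presents the three theorems and Section 5 concludes. The longer proofs are in the appendices.

## 2. Prior work

Atamtürk and Zhang (2007) established the intractability of two-stage robust network design, and Baron et al. (2011) approximated the location-transportation problem using fixed fractions of demand. Ardestani-Jaafari and Delage (2018) applied the affine rules of Ben-Tal et al. (2004) and the lifting of Chen and Zhang (2009). Their Proposition 2 gives
$$R_{\rm RC}\le R_{\rm RFVB2}\le R_{\rm LAARC}\le R_{\rm ELAARC}\le R_{\text{HD-ELAARC}}\le R.\tag{1}$$
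In RC, shipments are static. In RFVB2, a shipment to $j$ is affine in the upward and downward deviations of $D_j^t$. LAARC uses the deviations of all customers, ELAARC adds penalized violations of the demand constraints, and HD-ELAARC adds dependence on earlier periods. They prove exactness of some of these models when $C=0$, $\Gamma=1$ or $\Gamma=NT$, but give no approximation ratio. Leclère (2026) characterizes when affine recourse is exact for every right-hand side.

The closest approximation results concern cost minimization. For covering problems, Bertsimas and Goyal (2012) bound the ratio of affine rules by $O(\sqrt m)$ with $m$ constraints. El Housni and Goyal (2021) obtain $O(\log n/\log\log n)$ with $n$ variables under budgeted uncertainty, which matches known hardness up to a constant factor. El Housni et al. (2021) give a similar guarantee for static assignments in robust facility location. Awasthi et al. (2019) treat packing problems with uncertain coefficients. The idea that a simple rule can match a hardness threshold comes from this literature. Its bounds, however, grow with the instance and do not cover profit maximization under uncertain demand.

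Our lower bound uses the factorization method of Yannakakis (1991) and a separation argument as in Rothvoss (2017). Chan et al. (2016) and Kothari et al. (2017) turn Sherali–Adams gaps into lower bounds for all linear programs by hiding a small instance among unused variables. That device does not apply directly here, because the demands are fixed and one budget couples all customers. Brown-Cohen and Raghavendra (2020) avoid unused variables for predicates that support pairwise uniform distributions, whereas our instances rely on strong pairwise correlations. We instead hide the instance by permuting all customers.

We borrow three further ideas. The local Gaussian construction is due to Charikar et al. (2009). The decomposition into well-spread pieces follows Göös et al. (2016) and Kupavskii and Zakharov (2024). Our final moment estimate is an elementary substitute for the level-$d$ inequality of Keevash and Lifshitz (2023).

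## 3. A two-tier conservative approximation

Split each nominal demand into a certain tier $\underline D_j^t=\bar D_j^t-\hat D_j^t$ and an uncertain tier $\hat D_j^t$. Reserve capacity $U_{ij}^t$ for the first and $V_{ij}^t$ for the second, and ship
$$Y_{ij}^t=U_{ij}^t+(1-\delta_j^t)V_{ij}^t.$$
This gives the two-tier model
$$\begin{aligned}\text{(TT)}\qquad R_{\rm TT}(Z)=\max_{U,V\ge0}\ &\min_{\delta\in\Delta}\sum_{i,j,t}p_{ij}\big(U_{ij}^t+(1-\delta_j^t)V_{ij}^t\big)\\
\text{subject to }\ &\sum_iU_{ij}^t\le\underline D_j^t,\quad\sum_iV_{ij}^t\le\hat D_j^t\quad\forall j,t,\\
&\sum_j(U_{ij}^t+V_{ij}^t)\le Z_i\quad\forall i,t.\end{aligned}$$
Dualizing the inner minimum yields a linear program with $O(LNT)$ variables and constraints. The rule is feasible for every demand realization and is affine in the customer's own shortfall. Hence $R_{\rm TT}\le R_{\rm RFVB2}$.

**Example 1.** Take $T=1$, unit margins, $\bar D_j=1$, $\hat D_j=\varepsilon$ and $\Gamma=\gamma N$. A single site has capacity $Z=(1-\varepsilon\gamma)N$. It can always sell its entire capacity, so $R(Z)=Z$. In TT, the capacity $\varepsilon(1-\gamma)N$ left for the uncertain tier is used only at rate $1-\gamma$ in the worst case. Therefore $R_{\rm TT}(Z)/R(Z)$ equals
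$$\rho(\varepsilon,\gamma):=\frac{(1-\gamma)(1-\varepsilon\gamma)+\gamma(1-\varepsilon)}{1-\varepsilon\gamma}.\tag{2}$$
At $\gamma^*=1/(1+\sqrt{1-\varepsilon})$, this is $\rho(\varepsilon)$.

The numerator of (2) is the expected profit per customer under a *common shock*: all demands are low with probability $\gamma$, and all are nominal otherwise. Such a shock respects the budget only on average.

Market information can repair this example. For $\varepsilon\le1/2$, the affine rule $Y_j=1-\varepsilon\delta_j-\varepsilon(\gamma-\frac1N\sum_{j'}\delta_{j'})$ is exact. Section 4.2 constructs networks on which no small linear formulation can make such a repair.

## 4. Theoretical analysis of robust approximation models

### 4.1. Guarantees for customer-driven adjustments

Call site $i$ *viable* if $C_i<T\max_jp_{ij}$. Capacity at any other site cannot earn more than it costs.

**Theorem 1.** *Let $\Delta$ be the budgeted set, or any nonempty polytope in $[0,1]^{N\times T}$.*

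*(a) For every $Z\ge0$, $R_{\rm TT}(Z)\ge\rho(\varepsilon)R(Z)$. In particular, $f^*_{\rm TT}\ge f^*-(1-\rho(\varepsilon))R(Z^*)$ for every optimal capacity vector $Z^*$ of MRLTP.*

*(b) Suppose that $K=0$ and that $C_i\le\tau p_{ij}$ whenever $i$ is viable and $p_{ij}>0$. Then $f^*_{\rm TT}\ge\psi(\varepsilon,\tau)f^*$.*

*Proof.* (a) By the minimax theorem, we may choose $(U,V)$ after $\delta$. Fix $\delta$ and put $\xi=1-\delta$. Take an optimal flexible plan that uses only positive margins, and write it as $Y_{ij}^t=y_{ij}^tD_j^t(\delta)$ with $\sum_iy_{ij}^t\le1$. Set
$$U_{ij}^t=y_{ij}^t\,\underline D_j^t,\qquad V_{ij}^t=y_{ij}^t\,\xi_j^t\hat D_j^t.$$
Since $U+V=Y$, this choice is feasible. At $\delta$, each of its shipments is the flexible shipment multiplied by
$$\frac{\underline D+\xi^2\hat D}{\underline D+\xi\hat D},$$
where we drop indices. This factor is nonincreasing in $\hat D/\underline D$. It is therefore enough to consider $\underline D=s^2$ and $\hat D=1-s^2$, with $s=\sqrt{1-\varepsilon}$. The identity
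$$(1+s)\big(s^2+(1-s^2)\xi^2\big)-2s\big(s^2+(1-s^2)\xi\big)=(1-s)\big((1+s)\xi-s\big)^2$$
shows that the factor is at least $2s/(1+s)=\rho(\varepsilon)$.

(b) Delete the sites that are not viable. This preserves $f^*$ and cannot increase $f^*_{\rm TT}$. Open all remaining sites and drop the redundant bounds $Z_i\le M$.

By the minimax theorem, there is a $\delta=1-\xi\in\Delta$ at which the best net profit over $(Z,U,V)$ equals $f^*_{\rm TT}$. Dualizing the capacity constraints gives multipliers $\theta_i^t\ge0$ with $\sum_t\theta_i^t\le C_i$ and
$$f^*_{\rm TT}=\sum_{j,t}\Big[\underline D_j^t\max_i(p_{ij}-\theta_i^t)^++\hat D_j^t\max_i(\xi_j^tp_{ij}-\theta_i^t)^+\Big].$$
Weak duality for the flexible problem, with the same $\delta$ and $\theta$, gives
$$f^*\le\sum_{j,t}(\underline D_j^t+\xi_j^t\hat D_j^t)\max_i(p_{ij}-\theta_i^t)^+.$$
Consider a positive term of the second sum. Let $i$ attain its maximum and put $u=\theta_i^t/p_{ij}$, so that $u<1$ and $u\le\tau$. Then
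$$\begin{aligned}(\underline D+\xi\hat D)(1-u)&\le(\underline D+u\hat D)(1-u)+\hat D(\xi-u)^+\\&\le\Big(1+\frac{\varepsilon\tau}{1-\varepsilon}\Big)\big[\underline D(1-u)+\hat D(\xi-u)^+\big].\end{aligned}$$
Multiplying by $p_{ij}$ and summing proves the claim. $\square$

### 4.2. Limits of linear conservative approximations

To include approximations that have not yet been proposed, we restrict only the size of the final formulation.

**Definition 1.** Fix the data $(p,\bar D,\hat D,\Gamma,M)$. A *linear conservative approximation* is a function
$$g(Z)=\max\{y_0:(Z,y_0,y)\in P\text{ for some }y\},$$
where $P$ is a finite union of polyhedra on which $0\le Z\le M$ and $y_0\le R(Z)$. Its *size* is the number of polyhedra plus their total number of inequalities. Variables and equations are not counted.

The set $P$ may depend arbitrarily on the fixed data and need not be efficiently computable.[1] For a lifted, penalized or history-driven affine model, dualizing the robust constraints produces one polyhedron of polynomial size. A formulation of $g$ with $m$ inequalities and $\beta$ binary variables has size at most $2^\beta(m+1)$. The location variables $I$ are not counted among these binaries.

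Call an instance *uniform* if $T=1$, $\bar D_j=1$, $\hat D_j=\varepsilon$, every margin is $\pm1$, and $\Gamma$ is an integer.[2]

**Theorem 2.** *Fix $\varepsilon,\tau\in(0,1)$ and $\zeta>0$. For each statement below, there are $c>0$ and uniform instances, with $N$ arbitrarily large and $L$ polynomial in $N$, on which it holds for every linear conservative approximation $g$ of size at most $\exp(N^c)$.*

*(a) Some $Z\in[0,M]^L$ with $R(Z)>0$ satisfies $g(Z)\le(\rho(\varepsilon)+\zeta)R(Z)$.*

*(b) If $g\ge R_{\rm RC}$, there are costs satisfying the hypotheses of Theorem 1(b) for which $f^*>0$ and every maximizer $\hat Z$ of $g(Z)-C^\top Z$ satisfies*
$$R(\hat Z)-C^\top\hat Z\le(\psi(\varepsilon,\tau)+\zeta)f^*.$$

Part (b) concerns the decision itself. The recommended capacities lose this much even if they are later operated with full flexibility.

The proof is in Appendices A–C. It uses sites that each serve a few customers, arranged along the walks of an expander graph. Together they pool demand almost as well as the single site of Example 1. On any small set of customers, however, the budget is consistent with shortfalls that strike all customers of a site together. We show that a small formulation cannot exclude this behavior for every labeling of the customers. For some labeling, it can certify little more than the common-shock profit.

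Combining Theorems 1 and 2 with (1) gives the following.

**Corollary 1.** *Let $\mathcal M$ be TT, RFVB2, LAARC, ELAARC or HD-ELAARC. Over budgeted instances with deviation parameter $\varepsilon$ and capacities with $R(Z)>0$, the infimum of $R_{\mathcal M}(Z)/R(Z)$ is exactly $\rho(\varepsilon)$. Under the hypotheses of Theorem 1(b), with $0<\tau<1$ and $f^*>0$, the infimum of the ratio of achieved to optimal worst-case net profit is exactly $\psi(\varepsilon,\tau)$.*

### 4.3. Limits of polynomial-time algorithms

Theorem 2 does not cover semidefinite approximations or general algorithms. For these we use the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010). It asserts that, for each $\eta>0$, there is a $\beta>0$ for which the following two cases are NP-hard to distinguish in a regular weighted graph: some set containing a fraction $\beta$ of the vertices has edge expansion at most $\eta$, or every such set has expansion at least $1-\eta$.

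**Theorem 3.** *Fix a rational $\varepsilon\in(0,1)$ and $0<\zeta\le1-\rho(\varepsilon)$. Consider the task of computing, from a single-period instance and capacities $Z$, a number between $(\rho(\varepsilon)+\zeta)R(Z)$ and $R(Z)$.*

*(a) Under SSEH, the task is NP-hard for budgeted uncertainty.*

*(b) Without further hypotheses, it is NP-hard when $\Delta$ is a general polytope given by linear constraints, possibly with auxiliary variables.*

The proof is in Appendix D. In both cases, TT attains $\rho(\varepsilon)$ in polynomial time.

## 5. Conclusion

The worst-case loss of operating profit under the best polynomial-size linear approximation is exactly
$$1-\rho(\varepsilon)=\frac{1-\sqrt{1-\varepsilon}}{1+\sqrt{1-\varepsilon}}.$$
Letting each delivery respond to its own customer's shortfall is enough to reach this limit. Table 1 evaluates it at the deviation levels used by Ardestani-Jaafari and Delage.

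**Table 1.** Fraction of the fully flexible operating profit that is always certified.[3]

| Model | Exact guarantee | $\varepsilon=0.15$ | $\varepsilon=0.30$ | $\varepsilon=0.45$ |
|---|---|---|---|---|
| RC | $1-\varepsilon$ | 85.0% | 70.0% | 55.0% |
| TT, RFVB2 | $\rho(\varepsilon)$ | 95.9% | 91.1% | 85.2% |
| LAARC, ELAARC, HD-ELAARC | $\rho(\varepsilon)$ | 95.9% | 91.1% | 85.2% |
| Best linear approximation of polynomial size | $\rho(\varepsilon)$ | 95.9% | 91.1% | 85.2% |

Richer rules can still do much better on particular instances, as Example 1 and the published experiments show. Our hard networks rely on expanders, and we claim no lower bound for planar ones. With fixed charges, our guarantee on net profit is only the additive one in Theorem 1(a).

## Endnotes

1. In Theorem 2(b), $P$ is chosen before $C$, as it is in all the models in (1). Otherwise a formulation could simply store an optimal solution.
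2. Such margins arise from a metric. Let the price net of production cost be 2, let site-to-customer distances be 1 or 3, and let all other distances be 2.
3. Scaling the nominal plan gives $R_{\rm RC}\ge(1-\varepsilon)R$. One large site with $\Gamma=1$ and $N\to\infty$ identical customers shows that this is tight.

## Appendix A: Proof of Theorem 2

When margins are $\pm1$, say that site $i$ *serves* $j$ if $p_{ij}=1$. The max-flow min-cut theorem gives
$$h(Z,D)=\min_{A\subseteq[N]}\Big\{\sum_{j\in A}D_j+\sum_{i\text{ serving some }j\notin A}Z_i\Big\}.\tag{3}$$

### A.1. The instances

Fix a rational $\gamma\in(0,1)$ and a small $\eta>0$. For infinitely many $n$, Lubotzky et al. (1988) construct a 6-regular graph $H$ on $n$ vertices with girth at least $\frac23\log_5n$. All nontrivial eigenvalues of its transition matrix have absolute value at most $\sqrt5/3<3/4$.

This matrix is thus $1/4$ times the averaging matrix plus a matrix of norm at most $3/4$. Its restriction to a vertex set of density $a$ has norm at most $(3+a)/4$. Choose $d$ with $(1-\eta/8)^d\le\eta$, and let $\mathcal W$ be the set of $d$-step walks in $H$. A set of density at most $1-\eta/2$ then contains at most a fraction $\eta$ of these walks.

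Lemma 1 below pads $H$ with isolated vertices to a vertex set $[N]$, where $N=(1+o(1))n$ and $\gamma N$ is an integer. The instance has customers $[N]$, budget $\Gamma=\gamma N$, and $M=N$. It has one site for each tuple $e\in[N]^{d+1}$, serving exactly the customers in $e$. Sites given by constant tuples are called *dedicated*.

For a permutation $\pi\in S_N$, let $Z^{\pi}$ spread the capacity $(1-\varepsilon\gamma)N$ evenly over the sites $\pi(e)$, $e\in\mathcal W$. For large $n$,
$$R(Z^\pi)\ge(1-\varepsilon\gamma-\eta)N.\tag{4}$$
Indeed, if $|A|\ge(1-\eta)N$, the first sum in (3) is at least $|A|-\varepsilon\Gamma$. Otherwise $|A|\le(1-\eta/2)n$, and the second sum is at least $(1-\eta)(1-\varepsilon\gamma)N$.

### A.2. Two lemmas

Let $\Omega=\{z\in\{0,1\}^N:\sum_vz_v=\gamma N\}$ be the set of extreme scenarios that exhaust the budget. Expectations over $\Omega$ and $S_N$ are uniform. The *degree* of a function on $\Omega$ is the least degree of a polynomial that represents it. Put $B=N^{1/100}$.

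For $\mu:\Omega\to\mathbb R$, write $\tilde{\mathbb E}F=\mathbb E[\mu F]$. Call $\mu$ an *$\ell$-local density* if it has the following two properties.

* **(L1)** It has degree at most $\ell$. Whenever $|S|\le\ell$, the restriction of $\tilde{\mathbb E}$ to functions of $z_S$ is the expectation under a probability distribution, and each $z_v$ has mean $\gamma$.
* **(L2)** There is a symmetric relation on $[N]$ under which each index is *linked* to at most $B$ others. If $|S|\le\ell$ and $v\in S$ is linked to no other element of $S$, then $z_v$ is independent of $z_{S\setminus\{v\}}$ under that distribution.

The function $\mu$ itself may take negative values.

**Lemma 1.** *There is $c\in(0,1/600]$, depending only on $\gamma$ and $\eta$, with the following property. For large $n$, $H$ can be padded as above so that, with $k=\lfloor N^{2c}\rfloor$, some $21k$-local density satisfies $\tilde{\mathbb E}\prod_{v\in e}z_v\ge\gamma-\eta$ for all $e\in\mathcal W$.*

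**Lemma 2.** *Let $N$ be sufficiently large in terms of $\gamma$, let $1\le k\le B^{1/3}$ be an integer, and let $\mu$ be a $21k$-local density. For all $a:S_N\to[0,1]$ and $b:\Omega\to[0,1]$,*
$$\mathbb E_{\pi,x}\big[a(\pi)\,b(x)\,\mu(x\circ\pi)\big]\ge-3e^{-k/2},$$
*where $(x\circ\pi)_v=x_{\pi(v)}$.*

These lemmas are proved in Appendices B and C.

### A.3. A common-shock bound for every small formulation

Take $\mu$ from Lemma 1 and set $\bar\theta_e=1-\tilde{\mathbb E}\prod_{v\in e}z_v$. This number equals $1-\gamma$ for dedicated sites, is at most $1-\gamma+\eta$ on $\mathcal W$, and is always at most 1.

Let $g$ have size $m\le\exp(N^c)$. We claim that, for large $N$, some permutation $\pi$ satisfies
$$g(Z)\le\big(\gamma(1-\varepsilon)+\eta\big)N+\sum_e(\bar\theta_e+\eta)Z_{\pi(e)}\qquad\text{for all }Z\in[0,M]^L.\tag{5}$$

For $x\in\Omega$, take $\delta=x$ and $A=\{j:x_j=1\}$ in (3). This gives
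$$R(Z)\le u_x(Z):=\gamma(1-\varepsilon)N+\sum_eZ_e\Big(1-\prod_{j\in e}x_j\Big).\tag{6}$$
Suppose that each $\pi$ has a vector $Z(\pi)$ violating (5). Then $g(Z(\pi))>0$, so
$$F(\pi,x):=\frac{u_x(Z(\pi))-g(Z(\pi))}{N+\|Z(\pi)\|_1}\in[0,1].$$
The violation says exactly that $\mathbb E_x[F(\pi,x)\mu(x\circ\pi)]<-\eta$.

The affine function $u_x(Z)-y_0$ is nonnegative on each polyhedron of $P$. By Farkas' lemma, on each nonempty one it equals a nonnegative combination of the constant 1 and the slacks of the inequalities. The coefficients depend only on $x$ and the polyhedron.

For each $\pi$, select a polyhedron and a point in it attaining $g(Z(\pi))$, and evaluate this identity there. We obtain
$$F(\pi,x)=\sum_{i=1}^ma_i(\pi)b_i(x),\qquad a_i,b_i\ge0,$$
where $a_i(\pi)=0$ for the terms of unselected polyhedra. Each product is at most 1 everywhere, so both factors can be rescaled to take values in $[0,1]$. Lemma 2 now gives $3me^{-k/2}>\eta$, which is false for large $N$. This proves (5). Fix such a $\pi$ for the rest of the proof.

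### A.4. Proof of part (a)

By (4) and (5),
$$\frac{g(Z^\pi)}{R(Z^\pi)}\le\frac{(1-\gamma+2\eta)(1-\varepsilon\gamma)+\gamma(1-\varepsilon)+\eta}{1-\varepsilon\gamma-\eta}.$$
The right side tends to $\rho(\varepsilon,\gamma)$ as $\eta\to0$. Choose $\gamma$ close to $\gamma^*$ and then $\eta$ small. $\square$

### A.5. Proof of part (b)

Choose $\gamma$ with $\omega:=\tau-(1-\gamma)>0$, and take $\eta<\omega/4$. Let $K=0$. Assign capacity cost $1-\gamma$ to dedicated sites, $\tau$ to sites in $\pi(\mathcal W)$, and 2 to all others. The last group is not viable, so the hypotheses of Theorem 1(b) hold. By (4),
$$f^*\ge\big((1-\tau)(1-\varepsilon\gamma)-\eta\big)N.$$

Let a maximizer $\hat Z$ have total capacity $z_0$ at dedicated sites and $z_1$ elsewhere. Installing $1-\varepsilon$ at each dedicated site has net value $\gamma(1-\varepsilon)N$ in RC. Since $g\ge R_{\rm RC}$, (5) yields
$$\gamma(1-\varepsilon)N\le g(\hat Z)-C^\top\hat Z\le\gamma(1-\varepsilon)N+\eta(N+z_0)-(\omega-2\eta)z_1.$$
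The left inequality and $g\le N$ imply $z_0\le N/(1-\gamma)$. Hence $z_1=O(\eta)N$, with a constant depending only on $\gamma$ and $\tau$.

Averaging (6) over $\Omega$ gives $R(\hat Z)\le\gamma(1-\varepsilon)N+(1-\gamma)z_0+z_1$. Consequently,
$$\frac{R(\hat Z)-C^\top\hat Z}{f^*}\le\frac{\gamma(1-\varepsilon)+O(\eta)}{(1-\tau)(1-\varepsilon\gamma)-\eta}.$$
At $\eta=0$ and $\gamma=1-\tau$, the right side is $\psi(\varepsilon,\tau)$. Choose $\gamma$ close to $1-\tau$ and then $\eta$ small. $\square$

## Appendix B: Proof of Lemma 1

Let $\alpha\in(0,1)$ and an integer $r$ with $\gamma r\in\mathbb Z$ be constants, to be chosen in B.3. Put $\Lambda=\lfloor\frac1{200}\log_6n\rfloor$ and $c_1=\frac1{200}\log_6(1/\alpha)$, so that $\alpha^\Lambda=O(n^{-c_1})$. Define a symmetric matrix $Q$ by
$$Q_{uv}=\begin{cases}1&\text{if }u=v,\\ \alpha^{1+\operatorname{dist}(u,v)}&\text{if }1\le\operatorname{dist}(u,v)\le\Lambda,\\0&\text{otherwise.}\end{cases}$$

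### B.1. Small principal submatrices of $Q$ are positive definite

Let $|S|\le n^{c_1/4}$. Let $H'$ consist of $S$ and all paths of length at most $\Lambda$ between its elements. It has $m\le\Lambda|S|^2$ vertices. Let $A_i$ count the non-backtracking walks of length $i$ in $H'$, and let $\mathrm{Deg}$ be the degree matrix of $H'$.

The girth exceeds $2\Lambda+1$, so at most one non-backtracking walk of length at most $\Lambda$ joins any two vertices. A longer walk is determined by its endpoints and its positions at multiples of $\Lambda$. Hence, for $i\ge1$, the entries of $A_i$ are at most $m^{\lceil i/\Lambda\rceil-1}$. Since $m\alpha^\Lambda\le1/2$ for large $n$, the series $A(t)=\sum_{i\ge0}t^iA_i$ converges uniformly on $[0,\alpha]$.

The recurrences $A_1^2=A_2+\mathrm{Deg}$ and $A_iA_1=A_{i+1}+A_{i-1}(\mathrm{Deg}-\mathrm{Id})$, for $i\ge2$, give the classical identity
$$A(t)\big(\mathrm{Id}-tA_1+t^2(\mathrm{Deg}-\mathrm{Id})\big)=(1-t^2)\,\mathrm{Id}.$$
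Thus $A(t)$ is symmetric and invertible on $[0,\alpha]$. As $A(0)=\mathrm{Id}$, continuity shows that $A(\alpha)$ is positive definite.

On $S$, the matrix $Q$ agrees with $(1-\alpha)\mathrm{Id}+\alpha\sum_{i\le\Lambda}\alpha^iA_i$. The omitted terms of the series sum to at most $2\Lambda m\alpha^\Lambda$ in each entry. Their norm on $S$ is therefore at most $2\Lambda^2|S|^3\alpha^\Lambda=o(1)$. It follows that $Q_S$ is positive definite.

### B.2. Enforcing the budget exactly

For large $n$, a ball of radius $\Lambda$ has at most $6^\Lambda\le n^{1/200}$ vertices. Color $H$ greedily with $6^\Lambda$ colors so that vertices of the same color are more than $\Lambda$ apart. Pad each color class with isolated vertices to a multiple of $r$, and split it into *groups* of size $r$. Then $N=(1+o(1))n$ and $\gamma N$ is an integer. The conclusion of B.1 is unaffected.

Set $2c=\min(1/300,c_1/5)$ and $\ell=21k$. For large $n$, we have $r\ell\le n^{c_1/4}$. On any collection of at most $\ell$ groups, we may therefore draw a centered Gaussian vector $G$ with covariance $Q$. Put $z_v=1$ when $G_v$ is among the $\gamma r$ largest values in its group. These distributions agree on common groups.

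For a collection $\mathcal G$ of groups, let $\phi_{\mathcal G}$ be the density of this distribution relative to the uniform distribution on patterns with $\gamma r$ ones per group. Consider the signed density
$$\sum_{|\mathcal G|\le\ell}\ \sum_{\mathcal G'\subseteq\mathcal G}(-1)^{|\mathcal G\setminus\mathcal G'|}\phi_{\mathcal G'}.$$
By consistency, each inner sum vanishes when averaged over any group in $\mathcal G$. By Möbius inversion, the signed density therefore has the prescribed marginal on any $\ell$ groups.

The corresponding signed measure is supported on $\Omega$. Take its density relative to the uniform distribution on $\Omega$, and let $\mu$ be the orthogonal projection of that density onto the functions of degree at most $\ell$. The projection preserves all marginals on $\ell$ coordinates.

The Gaussians within a group are independent and identically distributed, so each $z_v$ has mean $\gamma$. This proves (L1). Link two vertices if their groups coincide or contain vertices within distance $\Lambda$. Each vertex is linked to at most $r^26^\Lambda\le B$ others, and $Q$ vanishes between unlinked groups. This proves (L2).

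### B.3. Shortfalls along a walk

Let $t_\gamma$ be the upper $\gamma$-quantile of the standard normal distribution, and put $z'_v=\mathbf 1\{G_v>t_\gamma\}$. Within a group, $z$ and $z'$ differ in exactly $|\sum_vz'_v-\gamma r|$ places. By symmetry, $\Pr(z_v\ne z'_v)\le r^{-1/2}$. Choose $r$ so that $(d+1)r^{-1/2}\le\eta/2$.

The Gaussians at adjacent vertices $u,v$ have correlation $\alpha^2$. Choose $\alpha$ close enough to 1 that $\Pr(z'_u\ne z'_v)\le\eta/(2d)$. A union bound shows that $z$ equals 1 throughout any given walk with probability at least $\gamma-\eta$. $\square$

## Appendix C: Proof of Lemma 2

Write $\ell=21k$. Norms of functions are taken under the uniform probability measure unless stated otherwise. Norms of coefficient vectors are Euclidean.

### C.1. Functions on a slice

We use the following facts from Filmus and Mossel (2019, Sections 3 and 9). Consider the *slice* of binary vectors with $N'$ coordinates and $\Gamma'$ ones. Its function space is an orthogonal sum of absolutely irreducible $S_{N'}$-modules $\mathcal H_q$, of dimension $\binom{N'}q-\binom{N'}{q-1}$. The functions of degree at most $q$ form $\mathcal H_0\oplus\dots\oplus\mathcal H_q$. Each $f\in\mathcal H_q$ has a representation
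$$f(x)=\sum_{|S|=q}w(S)\prod_{j\in S}x_j,\qquad\text{with }\sum_{j\notin S'}w(S'\cup\{j\})=0\text{ whenever }|S'|=q-1.\tag{7}$$
This polynomial is unchanged when the same constant is subtracted from every variable. Moreover,
$$\|f\|^2=\|w\|^2\,\frac{(\Gamma')_q(N'-\Gamma')_q}{(N')_{2q}},$$
where $(\cdot)_q$ denotes a falling factorial.

We apply these facts to $\Omega$ and to slices obtained from it by fixing at most $k$ coordinates. For $1\le q\le\ell$ they give
$$\dim\mathcal H_q\ge\Big(\frac N{4B}\Big)^q,\qquad\|w\|\le\kappa^q\|f\|,\tag{8}$$
where $\kappa$ depends only on $\gamma$.

### C.2. An operator bound

Call $S\subseteq[N]\setminus J$ *$J$-clustered* if each of its elements is linked to another element of $S\cup J$. When $|J|+q\le B$,
$$\#\{J\text{-clustered sets of size }q\}\le2N^{q/2}B^{2q}.\tag{9}$$
To see this, note that the link graph on $S\cup J$ has at most $q/2$ components that avoid $J$. List one element from each, with at most $N$ choices apiece. List the other elements of $S$ so that each is linked to $J$ or to an earlier element, with at most $B^2$ choices apiece. Summing over the number of components gives (9).

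Define $(\mathcal Tf)(\pi)=\mathbb E_x[f(x)\mu(x\circ\pi)]$. This operator preserves constants and annihilates $\mathcal H_q$ for $q>\ell$. For $f\in\mathcal H_q$ with $1\le q\le\ell$,
$$(\mathcal Tf)(\pi)=\sum_{|S|=q}w(\pi S)\ \tilde{\mathbb E}\prod_{v\in S}(z_v-\gamma).$$
By (L1) and (L2), these moments have absolute value at most 1 and vanish unless $S$ is $\emptyset$-clustered.

Schur orthogonality gives $\mathbb E_\pi(\sum_Su(S)w(\pi S))^2\le\|u\|^2\|w\|^2/\dim\mathcal H_q$ for every vector $u$. Together with (8) and (9), this yields
$$\|\mathcal Tf\|^2\le\big(8\kappa^2B^3N^{-1/2}\big)^q\|f\|^2\le N^{-2q/5}\|f\|^2.$$
Summing over $q$, we obtain
$$\begin{aligned}\|\mathcal Tf\|&\le2\|f\|&&\text{for all }f,\\ \|\mathcal Tf\|&\le N^{-4k}\|f\|&&\text{if }f\perp\mathcal H_0\oplus\dots\oplus\mathcal H_{20k}.\end{aligned}\tag{10}$$

### C.3. Decomposition

Functions with values in $[0,1]$ are averages of indicators. We may therefore assume that $a=\mathbf 1_{\mathcal A}$ and $b=\mathbf 1_X$, and we must bound $\langle\mathbf 1_{\mathcal A},\mathcal T\mathbf 1_X\rangle$ from below.

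We remove pieces from $\mathcal A$ for as long as the remainder $\mathcal A'$ has density greater than $e^{-k}$. At each step, choose a partial injection $\varphi:J\to[N]$ that is maximal under inclusion subject to
$$\Pr_{\pi\in\mathcal A'}(\pi\text{ extends }\varphi)\ge(B/N)^{|J|}.$$
The empty map satisfies this inequality, so $\varphi$ exists. Remove the set $\mathcal A_\varphi$ of permutations in $\mathcal A'$ that extend $\varphi$. Each piece has three properties.

1. We have $|J|\le k$. Indeed, $(N)_{|J|}\ge(N/e)^{|J|}$ shows that the displayed probability is at most $e^k(e/N)^{|J|}$, and $B\ge e^2$.
2. Among all permutations extending $\varphi$, the piece has density at least $e^{-k}(B/e)^{|J|}\ge e^{-k}$.
3. By maximality, any $q$ further values of $\pi$ are attained with probability at most $(B/N)^q$ within the piece.

No $\varphi$ is selected twice. By (10), the final remainder contributes at least $-2e^{-k/2}$.

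For each piece and each $\sigma\in\{0,1\}^J$, let $\Omega_\sigma=\{x\in\Omega:x\circ\varphi=\sigma\}$ and $X_\sigma=X\cap\Omega_\sigma$. There are at most $N^{3k}$ pairs $(\varphi,\sigma)$. Since $2N^{-k}\le e^{-k/2}$, it suffices to prove
$$\langle\mathbf 1_{\mathcal A_\varphi},\mathcal T\mathbf 1_{X_\sigma}\rangle\ge-2N^{-4k}.\tag{11}$$

Put $\beta=|X_\sigma|/|\Omega_\sigma|$. If $\beta\le N^{-8k}$, then (11) follows from (10). Otherwise, regard $\Omega_\sigma$ as a slice on the coordinates $\mathcal Y=[N]\setminus\varphi(J)$ and expand
$$\mathbf 1_{X_\sigma}=\beta\Big(1+\sum_{q\ge1}f_q\Big),$$
where $f_q\in\mathcal H_q$ has coefficients $w_q$. Extend these functions by zero to $\Omega$.

The part of this expansion with $q>20k$ has norm at most 1. It is orthogonal to all functions of degree at most $20k$ on $\Omega$, because restriction does not increase degree. By (10), it contributes at least $-N^{-4k}$.

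The remaining part has degree at most $|J|+20k\le\ell$. If $\pi$ extends $\varphi$, its image under $\mathcal T$ at $\pi$ equals
$$\beta\,P_\sigma\Big(1+\sum_{q=1}^{20k}\Sigma_q(\pi)\Big),\qquad\Sigma_q(\pi)=\sum_{\substack{S\subseteq[N]\setminus J\\|S|=q}}m(S)\,w_q(\pi S).\tag{12}$$
Here $P_\sigma=\tilde{\mathbb E}\mathbf 1\{z_J=\sigma\}\ge0$, and $m(S)$ is the conditional mean of $\prod_{v\in S}(z_v-\gamma)$ given $z_J=\sigma$ under the distribution in (L1). If $P_\sigma=0$, the image vanishes and we are done. Otherwise $|m(S)|\le1$, and (L2) gives $m(S)=0$ unless $S$ is $J$-clustered.

It remains to show that
$$\big|\mathbb E_{\pi\in\mathcal A_\varphi}\Sigma_q(\pi)\big|\le2^{-q}\qquad(1\le q\le20k).\tag{13}$$
Then (12) has a nonnegative average on $\mathcal A_\varphi$, and (11) follows.

### C.4. Proof of (13)

**Size of the coefficients.** Give the coordinates in $\mathcal Y$ independent Bernoulli distributions whose mean $\gamma'$ is the fraction of ones in the slice. Under this measure, $X_\sigma$ has probability at least $N^{-8k}/(N+1)\ge e^{-\nu}$, where $\nu=10k\ln N$. Conditioning on $X_\sigma$ gives the uniform distribution on it.

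Let $\lambda=\min(\gamma',1-\gamma')$. Hypercontractivity (O'Donnell 2014, Theorem 10.21) bounds the $L^\nu$ norm of a degree-$q$ polynomial under this measure by $(\nu/\lambda)^{q/2}$ times its $L^2$ norm. By the shift invariance of (7), the latter norm of $f_q$ is $(\gamma'(1-\gamma'))^{q/2}\|w_q\|\le\lambda^{q/2}\|w_q\|$. Taking $\|f_q\|$ on the slice $\Omega_\sigma$, (8) and Hölder's inequality give
$$\kappa^{-2q}\|w_q\|^2\le\|f_q\|^2=\mathbb E_{x\in X_\sigma}f_q(x)\le e\,\nu^{q/2}\|w_q\|.$$
Hence $\|w_q\|\le B^q$.

**Truncation.** Extend $w_q$ to a symmetric function $W$ on $\mathcal Y^q$ that vanishes on tuples with a repeated entry. By (7), $W$ sums to zero in each coordinate. Also, $\sum_yW(y)^2=q!\,\|w_q\|^2\le B^{3q}$.

Split $W$ according to whether $|W|\le B^{7q}N^{-q/2}$. In each part, subtract the mean in every coordinate in turn. This operation fixes $W$ and increases the sum and maximum norms by at most $2^q$. We obtain $W=W'+W''$, with both parts symmetric and summing to zero in each coordinate, and
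$$\max_y|W'(y)|\le B^{8q}N^{-q/2},\qquad\sum_y|W''(y)|\le2^qB^{-4q}N^{q/2}.$$
Write $\Sigma_q=\Sigma'+\Sigma''$ accordingly. Property 3 and (9) give
$$\mathbb E_{\mathcal A_\varphi}|\Sigma''|\le2N^{q/2}B^{2q}\cdot(B/N)^q\cdot2^qB^{-4q}N^{q/2}=2(2/B)^q.\tag{14}$$

**Cancellation.** Suppose that $F:\mathcal Y^v\to[-1,1]$, with $v\le B$, sums to zero in each of $u$ specified coordinates. We claim that its average over tuples with distinct entries is at most $N^{-u/4}$ in absolute value.

The sum over the unused values of a specified coordinate is minus the sum over the $v-1$ used values. This identifies that coordinate with one of the others and leaves at least $u-2$ coordinates with zero sums. The bound on the average gains a factor $(v-1)/(|\mathcal Y|-v+1)\le N^{-1/2}$. Induction proves the claim.

**The bounded part.** Let $\pi$ be uniform among all extensions of $\varphi$. Expand $\mathbb E(\Sigma')^{2k}$ as a sum over $J$-clustered sets $S_1,\dots,S_{2k}$. Put $n_0=2kq$, and note that $|J|+n_0\le B$.

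If the union of the sets has size $v$, at least $2v-n_0$ of its elements occur in exactly one set. The product $\prod_iW'(\pi S_i)$ sums to zero in the image of each such element. By the claim, its expectation is at most
$$(\max|W'|)^{2k}\,N^{(n_0-2v)/4}$$
in absolute value.

The union is itself $J$-clustered. By (9), at most $2N^{v/2}B^{2v}v^{n_0}\le2N^{v/2}B^{3n_0}$ terms have a union of size $v$. Summing over $v\le n_0$ yields
$$\mathbb E(\Sigma')^{2k}\le(\max|W'|)^{2k}\big(B^4N^{1/4}\big)^{n_0}\le\big(B^{12}N^{-1/4}\big)^{2kq}.$$
Property 2 and Hölder's inequality now give
$$\mathbb E_{\mathcal A_\varphi}|\Sigma'|\le e^{1/2}N^{-13q/100}.\tag{15}$$
For large $N$, (14) and (15) sum to at most $2^{-q}$. This proves (13) and the lemma. $\square$

## Appendix D: Proof of Theorem 3

### D.1. Budgeted uncertainty

Manurangsi (2018, Lemma 9 of the arXiv version) proves the following under SSEH. For every $\eta>0$, given a bipartite graph with $n$ vertices on each side, it is NP-hard to distinguish two cases:

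* **Yes:** it contains a biclique with $(1/2-\eta)n$ vertices on each side.
* **No:** it contains no biclique with $\eta n$ vertices on each side.

Let $H_0$ be the bipartite complement of the given graph. Choose $t$ and an upward-closed set $\mathcal U\subseteq\{0,1\}^t$ such that $\gamma=|\mathcal U|/2^t$ is close to $\gamma^*$.

Sites are $t$-tuples of left vertices and customers are $t$-tuples of right vertices, so $L=N=n^t$. A margin is 1 if the two tuples are adjacent in $H_0$ in every coordinate, and $-1$ otherwise. Set $\bar D_j=1$, $\hat D_j=\varepsilon$, $Z_i=1-\varepsilon\gamma$ and $\Gamma=\gamma N$.

In the Yes case, there are a left set $F_0$ and a right set $A_0$, both with density within $\eta$ of $1/2$, such that all $H_0$-neighbors of $F_0$ lie in $A_0$. Let $F$ contain the sites whose pattern of membership in $F_0$ lies in $\mathcal U$, and define $A$ from $A_0$ in the same way. Both sets have density within $t\eta$ of $\gamma$. Since $\mathcal U$ is upward closed, sites in $F$ serve only customers in $A$. Spending as much of the budget as possible on $A$ and applying (3) gives
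$$R(Z)\le\big(\gamma(1-\varepsilon)+(1-\gamma)(1-\varepsilon\gamma)+2t\eta\big)N.$$

In the No case, any set of sites and any set of customers with densities at least $t\eta$ contain a pair with margin 1. This follows by induction on $t$. Each set has fibers of density at least $(t-1)\eta$ over at least a fraction $\eta$ of the first coordinates. Two such first coordinates are adjacent in $H_0$, and the induction hypothesis applies to their fibers.

Thus, in (3), either $|A|>(1-t\eta)N$, or at least $(1-t\eta)N$ sites serve a customer outside $A$. In either case,
$$R(Z)\ge(1-\varepsilon\gamma-t\eta)N.$$
The ratio of the two bounds tends to $\rho(\varepsilon,\gamma)$ as $\eta\to0$. For suitable constants it is below $\rho(\varepsilon)+\zeta$, so the stated approximation would distinguish the cases. $\square$

### D.2. Polyhedral uncertainty

A Label Cover instance consists of a bipartite graph, a finite label set $\mathcal L$, and a map $\phi_{uv}:\mathcal L\to\mathcal L$ for each edge. A labeling satisfies $uv$ if $\phi_{uv}$ sends the label of $u$ to that of $v$. For every $\eta>0$, there is a fixed $\mathcal L$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\eta$ of the edges (Arora et al. 1998, Raz 1998).

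Consider the polytope of label distributions $(m_u),(m_v)$ such that $\phi_{uv}$ carries $m_u$ to $m_v$ on every edge. If it is empty, linear programming shows that the instance is not satisfiable. Assume that it is nonempty, and fix a rational $\gamma$ close to $\gamma^*$.

Draw the right endpoint $v$ of a random edge and, independently, a string $\omega\in\{0,1\}^{\mathcal L}$ of independent bits with mean $\gamma$. Create a customer for each pair $(v,\omega)$, with $\bar D_{v,\omega}$ equal to the probability of that pair and $\hat D=\varepsilon\bar D$. Give each customer a site that serves only that customer and has capacity $(1-\varepsilon\gamma)\bar D_{v,\omega}$. Let $\Delta$ be the image of the polytope under $\delta_{v,\omega}=\sum_{l\in\mathcal L}m_v(l)\omega_l$. Then
$$R(Z)=1-\varepsilon\gamma-\varepsilon\max_{\delta\in\Delta}\mathbb E(\delta_{v,\omega}-\gamma)^+.$$

A satisfying labeling gives a binary $\delta$ with mean $\gamma$, so $R(Z)\le1-\varepsilon\gamma-\varepsilon\gamma(1-\gamma)$.

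In the other case, take any point of the polytope. Sampling labels independently from its distributions satisfies edge $uv$ with probability $\|m_v\|^2$, so $\mathbb E\|m_v\|^2\le\eta$. Therefore
$$\mathbb E(\delta_{v,\omega}-\gamma)^2=\gamma(1-\gamma)\,\mathbb E\|m_v\|^2\le\eta,$$
and $R(Z)\ge1-\varepsilon\gamma-\varepsilon\sqrt\eta$. The ratio of the two bounds again tends to $\rho(\varepsilon,\gamma)$ as $\eta\to0$, which completes the proof. $\square$
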